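# Secant Losses Are Exact: A Short Proof Without Picard Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Yue introduced secant losses for learning the average velocity of a diffusion ODE. They used Picard iteration to argue that a network at the minimum is exact over short time intervals. We prove their distillation theorem (SDEI) in two steps, under the same hypotheses. At a minimum the residual has mean zero. The largest weighted error $M$ of the learned jumps then satisfies $M\le M/2$. The proof uses no surrogate loss, iteration, fixed-point theorem or ODE uniqueness theorem, and it works on intervals of any length. The same two steps prove the end-point theorem (STEE) for the notion of minimum used in its original proof. For the ordinary notion, which that proof does not cover, we prove the end-point theorem when the network and the noise schedule are real-analytic.

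## 1 Introduction

Sampling from a diffusion model amounts to integrating a probability flow ODE (PF-ODE), at the cost of many network evaluations. Few-step models avoid this cost by learning to jump along the trajectories. Liu and Yue [1] learn the slope of such a jump, called the *secant*, by regressing it on the velocity at a random intermediate time. The regression involves two points of one trajectory. One is sampled, and a frozen copy of the network estimates the other.

The network therefore supervises itself, and one must rule out that it is self-consistent but wrong. This is the purpose of Theorem 2 of [1], where the interior point is estimated, and of its companion Theorem 3, where the end point is estimated. Both are stated for sufficiently short intervals.

In this work, we study the *jump error*, the vector from the true trajectory to the point where a learned jump lands. The estimated point in each loss is itself the result of a learned jump, and a shorter one. So the error of a jump is bounded by an integral of the errors of shorter jumps, which forces all of them to vanish. This shortens the proof and removes the restriction to short intervals.

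## 2 Related Work

**Flow maps and stop-gradient losses.** The losses and the local statements are due to [1]. Boffi, Albergo and Vanden-Eijnden [2, 3] justify their Lagrangian losses by characterizing the flow map as the unique solution of a differential equation. Eq. (6) below is the integral form of that equation. The closest later work we know is by Shen et al. [4]. They use first variations to identify stationary points of stop-gradient regression with fixed points of the target, and deduce uniqueness for MeanFlow and related differential losses. Our first step is an instance of the same principle. Convergence of training for differential losses is studied in [4, 5]. We know of no later proof written for secant losses.

**Integral inequalities.** Our second step is a Grönwall-type argument [6], carried out in one line with Bielecki's exponential weight [7]. Both ideas are classical. Our contribution is to apply them to the jump error, for which the interior-point and end-point losses give the same inequality.

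## 3 Diffusion Models

Let $\xi\in\mathbb R^n$ be a data sample with finite second moment, and let $z\sim\mathcal N(0,I)$ be independent of it. Given $C^1$ schedules $\alpha_t,\sigma_t$ on $[0,1]$, let $p_t$ be the law of the noised sample $\alpha_t\xi+\sigma_tz$, with $p_1=\mathcal N(0,I)$. Put
$$
u_t=\alpha_t'\xi+\sigma_t'z,\qquad v(x,t)=\mathbb E[u_t\mid \alpha_t\xi+\sigma_tz=x].
$$
The PF-ODE is $dx_t/dt=v(x_t,t)$. Along each of its trajectories,
$$
x_s-x_t=\int_t^s v(x_r,r)\,dr. \tag{1}
$$

We keep the conventions implicit in [1]. Networks and $v$ are continuous, and the PF-ODE has a continuous flow on $\mathbb R^n$ that carries $p_t$ to $p_s$. In particular, every $p_t$ has full support. Times $t,s$ may come in either order, and $\int_{[t,s]}$ denotes the unoriented integral between them.

We need one standard fact about least squares.

**Proposition 1.** *Let $R$ be a square-integrable random vector, let $W$ be a random variable, and put $m=\mathbb E[R\mid W]$. For every square-integrable $c(W)$,*
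$$
\mathbb E\|R+c(W)\|^2=\mathbb E\|R-m\|^2+\mathbb E\|m+c(W)\|^2 .
$$
*Hence $c=0$ minimizes the left side if and only if $m=0$ almost surely.*

## 4 Exactness of Secant Losses

We first define the secant and the jump error, and then state the guarantees. The proofs are in Appendix A.

### 4.1 Secant Parametrization

Along a trajectory, the secant is
$$
f(x_t,t,s)=\frac{x_s-x_t}{s-t},
$$
extended continuously by $f(x_t,t,t)=v(x_t,t)$. The jump error of a network $f_\theta$ on this trajectory is
$$
\Delta(t,s)=x_t+(s-t)f_\theta(x_t,t,s)-x_s=(s-t)\,(f_\theta-f)(x_t,t,s). \tag{2}
$$
To prove $f_\theta=f$ on an interval it suffices to prove $\Delta=0$ there, since the case $s=t$ follows by continuity.

### 4.2 Secant Expectation

Draw $(t,s)$ from any law, and draw $r$ uniformly between $t$ and $s$, all independently of $(\xi,z)$. Call a pair $(t,s)$ *trained* if it lies in the support of its law. This allows both discrete and continuous sampling of $t$. Write $\theta^-$ for the stop-gradient copy of $\theta$.

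**Estimating the interior point.** Take the trajectory through $x_t=\alpha_t\xi+\sigma_tz$. The distillation loss is
$$
\mathcal L_{\rm SDEI}=\mathbb E\|f_\theta(x_t,t,s)-v(\hat x_r,r)\|^2,\qquad \hat x_r=x_t+(r-t)f_{\theta^-}(x_t,t,r). \tag{3}
$$

**Estimating the end point.** Take the trajectory through $x_r=\alpha_r\xi+\sigma_rz$. The training loss is
$$
\mathcal L_{\rm STEE}=\mathbb E\|f_\theta(\hat x_t,t,s)-u_r\|^2,\qquad \hat x_t=x_r+(t-r)f_{\theta^-}(x_r,r,t). \tag{4}
$$
Note that $\hat x_t$ depends on $r$. Since $\theta^-$ and $\theta$ have the same value,
$$
\hat x_r=x_r+\Delta(t,r),\qquad \hat x_t=x_t+\Delta(r,t). \tag{5}
$$

**Meaning of a minimum.** As in the proofs of [1], $\theta^-$ is held fixed and capacity is unrestricted. A loss *reaches its minimum* if it is finite and cannot be lowered by adding to the prediction a measurable function of the network's three inputs. It *reaches its pathwise minimum* if the same holds for functions of $(x_t,t,s)$, that is, of the trajectory and the two times.

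For Eq. (3) the two notions coincide. For Eq. (4), the proof in [1] uses the pathwise one: its competitor $\tilde g_\theta$ is the prediction minus the average residual along the trajectory. This competitor need not be a function of $(\hat x_t,t,s)$, so we treat the two notions separately. By Proposition 1, the true secant is a minimum in both senses.

**Theorem 2 (SDEI).** *Let $v$ be $L$-Lipschitz in its first argument. Fix $t\in[a,b]\subseteq[0,1]$, with $a<b$, such that $(t,s)$ is trained for every $s\in[a,b]$. If $\mathcal L_{\rm SDEI}$ reaches its minimum, then $f_\theta(x,t,s)=f(x,t,s)$ for all $x\in\mathbb R^n$ and $s\in[a,b]$.*

**Theorem 3 (STEE).** *Let $f_\theta$ be $L$-Lipschitz in its first argument, and let every pair in $[a,b]^2$ be trained, where $0\le a<b\le1$. Suppose that either*

*(i) $\mathcal L_{\rm STEE}$ reaches its pathwise minimum; or*

*(ii) $\mathcal L_{\rm STEE}$ reaches its minimum, $f_\theta$ is real-analytic on $\mathbb R^n\times(a,b)^2$, and $\alpha,\sigma$ are real-analytic and nowhere zero on $(a,b)$.*

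*Then $f_\theta(x,t,s)=f(x,t,s)$ for all $x\in\mathbb R^n$ and $t,s\in[a,b]$.*

**Remark 4.** Neither theorem requires $b-a$ to be small. The analyticity in (ii) holds for networks composed of affine maps, products, SiLU or GELU activations, softmax, sinusoidal embeddings and normalization layers with positive $\epsilon$. It also holds for linear and trigonometric schedules. Case (ii) thus covers the EDM and DiT models used in [1]. The other two losses of [1], STEI and SDEE, are treated in Corollaries 5 and 6.

**Comparison with earlier proofs.** For SDEI, the proof in [1] matches the gradient of the loss with that of a surrogate, constructs a Picard sequence, and derives a contraction estimate that needs a short interval. For STEE it introduces two further surrogates and a second, implicitly defined sequence. The proofs of Theorem 2 and Theorem 3(i) need none of these objects.

One could also assemble a proof of Theorem 2 from the flow-map literature. It would derive the fixed-point equation by first variations [4], differentiate it to reach the Lagrangian equation [2], and invoke uniqueness for ODEs. That route leaves the estimate inside a cited theorem. It also does not apply to Eq. (4), where the frozen network enters the input. Our argument takes no derivatives, and its whole estimate is Eqs. (7) and (8).

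## 5 Limitations

Theorem 2 contains the SDEI theorem of [1] in full. Theorem 3 contains the STEE theorem when "minimum" has the meaning used in its original proof. With the ordinary meaning and only the Lipschitz assumption, we have neither a proof nor a counterexample for STEE, and the argument in [1] does not settle that case either. All the results concern exact minima of population losses, and do not assert that training reaches them.

## 6 Conclusion

At the minimum of a secant loss, in the senses made precise above, the error of each jump is controlled by the errors of shorter jumps. This gives a short proof that the learned secant is exact over the whole range of times used in training.

# Appendix

## A Proofs

### Proof of Proposition 1

Write $R+c(W)=(R-m)+(m+c(W))$. The two terms are orthogonal in $L^2$, because $\mathbb E[R-m\mid W]=0$. ∎

### Proof of Theorem 2 (SDEI)

First, given $(x_t,t,s)$, the only randomness in Eq. (3) is the uniform time $r$. Proposition 1 therefore gives
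$$
(s-t)f_\theta(x_t,t,s)=\int_t^s v(\hat x_r,r)\,dr \tag{6}
$$
almost surely. Both sides are continuous in $(x_t,t,s)$, so Eq. (6) holds for every $x_t$ and every trained pair. Fix $t$ as in the theorem and any $x_t$. Subtracting Eq. (1), and using Eq. (5) and the Lipschitz bound, we get
$$
\|\Delta(t,s)\|=\Big\|\int_t^s\big(v(\hat x_r,r)-v(x_r,r)\big)\,dr\Big\|\le L\int_{[t,s]}\|\Delta(t,r)\|\,dr. \tag{7}
$$

Second, let $M=\max_{s\in[a,b]}e^{-2L|s-t|}\|\Delta(t,s)\|$, which is finite by continuity. At a time $s$ attaining the maximum, Eq. (7) gives
$$
M\le e^{-2L|s-t|}\,L\int_0^{|s-t|}Me^{2L\rho}\,d\rho\le \frac M2 . \tag{8}
$$
Hence $M=0$, and $f_\theta=f$ by Eq. (2). ∎

### Proof of Theorem 3 (STEE)

Every prediction $P$ under comparison is a function of $W=(x_r,r,t,s)$, and $\mathbb E[u_r\mid W]=v(x_r,r)$. By Proposition 1,
$$
\mathbb E\|P-u_r\|^2=\mathbb E\|P-v(x_r,r)\|^2+\mathbb E\|u_r-v(x_r,r)\|^2 . \tag{9}
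$$
The last term is a finite constant, so we may take $v(x_r,r)$ as the target. Given $(t,s,r)$, the point $x_1$ of the trajectory has law $p_1$. The trajectory is therefore independent of the three times.

**Case (i).** Proposition 1 with $W=(x_t,t,s)$, together with Eq. (1), gives
$$
\int_t^s f_\theta(\hat x_t,t,s)\,dr=x_s-x_t
$$
almost surely. By continuity in $(x_1,t,s)$, this holds on every trajectory for all $t,s\in[a,b]$. Eqs. (2) and (5) then give
$$
\|\Delta(t,s)\|=\Big\|\int_t^s\big(f_\theta(x_t,t,s)-f_\theta(\hat x_t,t,s)\big)\,dr\Big\|\le L\int_{[t,s]}\|\Delta(r,t)\|\,dr .
$$
Now Eq. (8) applies unchanged, with $M$ the maximum over $(t,s)\in[a,b]^2$. Hence $\Delta=0$.

**Case (ii).** Write $\Delta(x,t,s)$ for the jump error on the trajectory with $x_t=x$. We show that $\Delta$ is analytic and has no leading Taylor term at $s=t$.

*Analyticity.* By Bayes' rule,
$$
v(x,t)=\frac{\sigma_t'}{\sigma_t}x+\Big(\alpha_t'-\frac{\alpha_t\sigma_t'}{\sigma_t}\Big)\frac{\mathbb E[\xi K]}{\mathbb E[K]},\qquad K=\exp\Big(\frac{\alpha_t\,x\cdot\xi}{\sigma_t^2}-\frac{\alpha_t^2\|\xi\|^2}{2\sigma_t^2}\Big).
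$$
For complex $(x,t)$ near a point of $\mathbb R^n\times(a,b)$, we have $|K|\le e^{C\|\xi\|-c\|\xi\|^2}$ with $c>0$. So $K$ and $\xi K$ are bounded there, and both expectations are holomorphic. Since $\mathbb E[K]>0$ at real points, $v$ is analytic.

Solutions of an ODE with analytic right side are jointly analytic in the initial point, initial time and final time [8, Chapter 1]. Thus $\Delta$ is analytic on $\mathbb R^n\times(a,b)^2$.

*The leading term.* Suppose $\Delta\not\equiv0$ on this set. Let $k$ be the least integer for which $A(x,t)=\partial_s^k\Delta(x,t,s)|_{s=t}/k!$ is not identically zero. Then, uniformly on compact subsets,
$$
\Delta(x,t,s)=(s-t)^kA(x,t)+O(|s-t|^{k+1}). \tag{10}
$$
Choose $t$ with $A(\cdot,t)\not\equiv0$. Since $p_t$ has full support, there is a smooth, compactly supported vector field $\varphi$ with $\mathbb E\langle A(x_t,t),\varphi(x_t)\rangle\ne0$. From here on, $\mathbb E$ averages over the trajectory. Put
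$$
H_r(y)=\langle f_\theta(y,t,s)-v(x_r,r),\ \varphi(y)\rangle .
$$

*Minimality.* Proposition 1 with $W=(\hat x_t,t,s)$ gives $\mathbb E\int_t^sH_r(\hat x_t)\,dr=0$ for almost every sampled pair of times. This expression is continuous in the pair. To see this, write $x_r=\alpha_r\xi+\sigma_rz$, replace $v(x_r,r)$ by $u_r$, and use dominated convergence with the bound $C(1+\|\xi\|+\|z\|)$. So it vanishes for every trained pair, and Eqs. (1) and (2) yield
$$
\mathbb E\langle\Delta(x_t,t,s),\varphi(x_t)\rangle=\mathbb E\int_t^s\big(H_r(x_t)-H_r(\hat x_t)\big)\,dr. \tag{11}
$$

*The contradiction.* Let $s$ be close to $t$, with $L|s-t|\le\frac12$. The integrand in Eq. (11) vanishes unless $x_t$ or $\hat x_t$ lies in the support of $\varphi$. In either event, $x_r$ lies in a fixed compact set. In the first this follows from continuity of the flow, and in the second from
$$
\|\hat x_t\|\ge\tfrac12\|x_r\|-\|f_\theta(0,r,t)\| .
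$$
For such $x_r$, the functions $H_r$ have a common Lipschitz constant. By Eqs. (5) and (10), we also have, uniformly,
$$
\|\hat x_t-x_t\|=\|\Delta(x_r,r,t)\|=O(|s-t|^k).
$$
The right side of Eq. (11) is therefore $O(|s-t|^{k+1})$. Dividing by $(s-t)^k$ and letting $s\to t$ gives $\mathbb E\langle A(x_t,t),\varphi(x_t)\rangle=0$, contrary to the choice of $\varphi$.

Hence $\Delta=0$ for $t,s\in(a,b)$, and by continuity for $t,s\in[a,b]$. ∎

### The remaining two losses

**Corollary 5 (STEI).** *Suppose $s\ne t$ almost surely. Let $\lambda>0$, and let $\tau$ be an independent uniform time in $[0,1]$. Then Theorem 2 also holds for*
$$
\mathcal L_{\rm STEI}=\mathbb E\|f_\theta(x_t,t,s)-f_{\theta^-}(\hat x_r,r,r)\|^2+\lambda\,\mathbb E\|f_\theta(\alpha_\tau\xi+\sigma_\tau z,\tau,\tau)-u_\tau\|^2 .
$$

*Proof.* The first term evaluates the trainable network only at unequal times, and the second only at equal times. So each term is at its own minimum. Proposition 1 and continuity, applied to the second term, give $f_\theta(x,\tau,\tau)=v(x,\tau)$ everywhere. The first term is then $\mathcal L_{\rm SDEI}$. ∎

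**Corollary 6 (SDEE).** *Theorem 3 also holds for $\mathcal L_{\rm SDEE}=\mathbb E\|f_\theta(\hat x_t,t,s)-v(x_r,r)\|^2$.*

*Proof.* By Eq. (9), this loss differs from $\mathcal L_{\rm STEE}$ by the same constant for every competitor. ∎
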